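# Linkage-Based Clustering: A Counterexample and a Short Proof of the Corrected Characterization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A linkage-based algorithm is usually specified by a procedure: score each pair of current clusters, merge the best pair, and repeat. A user choosing among algorithms may prefer a description in terms of input and output. Kleinberg [6] studied clustering through properties of this kind, and Bosagh Zadeh and Ben-David [4] used such properties to identify single linkage. The extended abstract of Ackerman, Ben-David and Loker [1] addresses the whole linkage-based family. Its main theorem, stated without proof, says that among outer-consistent clustering functions the linkage-based ones are exactly those that are hierarchical and local.

That statement cannot be proved as printed, because it is false. Section 6 gives a function that has all three properties and is not linkage-based, even on data whose distances are all distinct. In their full paper [2], the same authors add a fourth property, extended richness, and assume that the output does not depend on the labels of the points. They also require linkage functions to be monotonic, to be able to make any two clusters arbitrarily distant, and to have countable range. Ackerman and Ben-David [3] later treated algorithms that output dendrograms, which we do not consider.

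We give a short, self-contained proof of the four-property characterization, in both directions and with all of these requirements on the linkage function. We assume that distances come from a countable set, such as the rationals, and we show that this assumption cannot be dropped. We also treat ties explicitly, since no clustering function can ignore labels on every input.

The plan of ordering pairs of clusters by the algorithm's choices, and then representing that order by numbers, comes from [2]. Our simplification is to take an *arbitrary* partition of the data and ask which two of its blocks the algorithm connects first. The blocks need not be clusters that the algorithm ever forms, so we never have to make prescribed clusters appear at the same moment of a run. The three original properties then enter through one short lemma, and extended richness is applied once. A single formula gives a linkage function meeting all the requirements. Our account of [2] is from memory, except for its definition of a linkage function, which is reproduced in [8]. No result of [1], [2] or [3] is used.

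## 2 Notation

Fix an unbounded set $D$ of non-negative reals. The letter $M$ always denotes an element of $D$. A *data set* $(X,d)$ is a finite non-empty set $X\subset\mathbb N$ with a symmetric function $d$ such that $d(x,x)=0$ and $d(x,y)\in D$ for $x\ne y$. As in [1], the triangle inequality is not required. A *relabelling* is a permutation $\pi$ of $\mathbb N$. It acts on sets, partitions and distance functions by renaming points.

A *clustering function* $F$ on a class $\mathcal D$ of data sets assigns to each $(X,d)\in\mathcal D$ and $1\le k\le |X|$ a partition $F(X,d,k)$ of $X$ into $k$ non-empty clusters. These partitions are the *levels* of $F$ on $(X,d)$. We call $F$ *total* if it is defined on all data sets.

A *configuration* is a data set together with a partition into at least two non-empty *blocks*. A *pair* is a configuration with two blocks. Any two blocks of a configuration, with their inherited distances, form a pair. The *type* of a pair is its class under relabelling. To *stretch* a pair is to increase, weakly, the distances between its two blocks while keeping the distances inside each block.

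## 3 Defining linkage-based clustering

**Definition 1 (linkage function [2]).** A *linkage function* is a map $\ell$ from pairs to non-negative reals such that:

- **(L1)** $\ell(P)$ depends only on the type of $P$.
- **(L2)** Stretching a pair does not decrease $\ell$.
- **(L3)** Given two disjoint data sets and a value $r$ of $\ell$, some choice of distances between them yields a pair $P$ with $\ell(P)>r$.

Condition (L1) alone corresponds to the local extension operators of [1].

**Definition 2 (linkage-based).** A clustering function $F$ on $\mathcal D$ *follows* $\ell$ if, for all $(X,d)\in\mathcal D$ and $k<|X|$, a unique pair of clusters of $F(X,d,k+1)$ minimizes $\ell$, and merging it gives $F(X,d,k)$. We call $F$ *linkage-based* if it follows some linkage function.

The class $\mathcal D$ lets us leave out inputs with ties. For single linkage, for example, we may take the data sets whose distances are all distinct. Section 6 considers other ways of handling ties.

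## 4 Properties

### 4.1 Hierarchy, locality and outer consistency

These properties are from [1]. Let $G$ be a total clustering function.

**Definition 3 (hierarchical).** $G$ is *hierarchical* if $G(X,d,k+1)$ always refines $G(X,d,k)$.

Such a function starts from singletons and merges two clusters at each step. We call this sequence of merges its *run*.

**Definition 4 (local).** $G$ is *local* if $G(X',d|_{X'},|C|)=C$ whenever $C$ is a non-empty subset of $G(X,d,k)$ and $X'=\bigcup C$.

**Definition 5 (outer-consistent).** $G$ is *outer-consistent* if $G(X,d,k)$ is unchanged when distances between its clusters are increased and distances inside its clusters are kept.

### 4.2 Richness and representation independence

These properties are from [2].

**Definition 6 (extended richness).** $G$ has *extended richness* if, for any disjoint data sets $(X_1,d_1),\dots,(X_n,d_n)$, some common extension $d$ of the $d_i$ satisfies $G(\bigcup_i X_i,d,n)=\{X_1,\dots,X_n\}$.

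**Definition 7 (representation independent).** A clustering function $F$ on $\mathcal D$ is *representation independent* if $\mathcal D$ is closed under relabelling and $F(\pi X,\pi d,k)=\pi F(X,d,k)$ for all inputs and all relabellings $\pi$.

No total function is representation independent, because three equidistant points have no invariant partition into two clusters (compare [7]). We therefore impose representation independence on $\mathcal D$ and allow labels to be used on the remaining inputs.

## 5 Characterizing linkage-based clustering

**Theorem 1.** *Let $D$ be countable. A representation independent clustering function $F$ on a class $\mathcal D$ is linkage-based if and only if it is the restriction of a total clustering function that is hierarchical, local and outer-consistent and has extended richness.*

The proof also shows what the three original properties characterize by themselves. A *selection rule* picks one pair in every configuration. It *generates* the total clustering function that starts from singletons and repeatedly merges the selected pair. The rule is *stable* if its choice is unchanged by

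- **(S1)** deleting blocks that are not in the selected pair, and
- **(S2)** stretching pairs other than the selected pair.

**Theorem 2.** *For any $D$, a total clustering function is hierarchical, local and outer-consistent if and only if it is generated by a stable selection rule.*

### 5.1 The first link

Let $G$ be total, hierarchical, local and outer-consistent. Given a configuration, run $G$ on its data set, ignoring the partition. The first merge that joins points from different blocks joins points from exactly two blocks. Call that pair of blocks the *winner*.

**Lemma 1.** *Selecting the winner is a stable rule.*

*Proof.* Call a level a *certificate* for $\{A,B\}$ if exactly one of its clusters is not contained in a block, and that cluster lies in $A\cup B$. The level just after the first merge across blocks is a certificate for the winner. Conversely, in any certificate for $\{A,B\}$ the exceptional cluster contains the cluster created by that merge, so $\{A,B\}$ is the winner.

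Now take a certificate for the winner. Deleting other blocks removes whole clusters from it, so by locality what remains is a level, and hence a certificate. Stretching other pairs increases only distances between its clusters, so by outer consistency it remains a certificate. ∎

### 5.2 Ordering pairs

Assume in addition that $G$ has extended richness. Let $P$ and $Q$ be distinct pairs of a configuration. Say that $P$ *beats* $Q$ if $P$ wins on the three or four blocks of $P$ and $Q$, for some choice of the distances that are specified by neither $P$ nor $Q$. This depends only on $P$ and $Q$. Lemma 1 gives two facts:

- **(B1)** The winner of a configuration beats all its other pairs.
- **(B2)** If $P$ beats $Q$, then $P$ beats every stretch of $Q$.

**Lemma 2.** *In every configuration:*

*(a) Any given pair $P$ becomes the winner when all distances between blocks, except those of $P$, are set to a sufficiently large $M$.*

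*(b) "Beats" is a strict linear order on the pairs.*

*Proof.* (a) Apply extended richness to the following data sets: the union of the two blocks of $P$, and each remaining block. The resulting level is a certificate for $P$. By (S2), we may then stretch all other pairs to any large $M$.

(b) Suppose that $P$ and $Q$ beat each other. Take the pointwise maximum of the two witnessing distance functions. By (S2) both pairs win there, which is impossible. So the relation is asymmetric.

Let $E$ be a non-empty set of pairs. Pick $P\in E$, and take $M$ large enough for (a) and larger than all existing distances. Stretch every pair outside $E$ to $M$. The winner now belongs to $E$: otherwise it would still win after we stretched the pairs of $E\setminus\{P\}$ to $M$, contrary to (a). By (B1), some member of $E$ therefore beats all the others. Together with asymmetry, the cases $|E|=2$ and $|E|=3$ give comparability and transitivity. ∎

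The last step is the familiar way of obtaining a preference order from a choice function; see Sen [9].

Next we remove the labels. Say that $P$ *dominates* $Q$ if $\pi P$ beats $\pi Q$ for every relabelling $\pi$. For types $p$ and $q$, write $p\to q$ if some pair of type $p$ dominates some pair of type $q$.

**Lemma 3.** *The relation $\to$ is transitive and irreflexive.*

*Proof.* Given a finite or infinite sequence $p_0\to p_1\to\cdots$, we construct pairs $P_i$ of type $p_i$, each dominating the next. Choose $P_0$ arbitrarily. Given $P_i$, relabel a witness for $p_i\to p_{i+1}$ so that its first pair is $P_i$ and all its other points are new. Let $P_{i+1}$ be its second pair.

Each step adds a new block, and every newly specified distance involves a new point. Thus $P_0,\dots,P_j$ are distinct pairs of one configuration, once the unspecified distances are filled in arbitrarily. Lemma 2(b), applied to every relabelling of this configuration, shows that $P_i$ dominates $P_j$ for all $i<j$. This proves transitivity.

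Suppose that $p\to p$, and construct an infinite sequence with every $P_i$ of type $p$. We claim that some relabelling exchanges two of these pairs. This is clear if two of them are disjoint. Otherwise they all share a block with $P_0$, so infinitely many contain the same block $A$. For each of these, choose a relabelling that carries it to $P_0$. There are only finitely many maps from $A$ to the points of $P_0$, so two of the relabellings agree on $A$. Hence some $P_i=\{A,B\}$ is carried to another $P_j=\{A,C\}$ by a map that fixes $A$ pointwise. Using this map on $B$ and its inverse on $C$ exchanges the two pairs.

One of the exchanged pairs dominates the other, so they beat each other. This contradicts Lemma 2(b). ∎

### 5.3 The linkage function

*Proof of Theorem 1, "if".* Let $G$ be the total function that extends $F$. Write $p\le q$ if a pair of type $p$ has a stretch of type $q$. Then

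$$p\to q\le q'\ \Longrightarrow\ p\to q',\qquad\qquad p\le p'\to q\ \Longrightarrow\ p\to q .$$

The first implication follows from (B2). For the second, let $P'$ dominate $Q$ and be a stretch of $P$. If $\pi Q$ beat $\pi P$, it would beat $\pi P'$ by (B2). So $\pi P$ beats $\pi Q$ for every $\pi$, by Lemma 2(b).

Write $p\preceq q$ if $p\le q$ or $p\to q$. By these implications and Lemma 3, $\preceq$ is reflexive and transitive, and $p\to q$ excludes $q\preceq p$. Since $D$ is countable, we can list the types as $t_1,t_2,\dots$. Adapting the standard series for a utility function on a countable ordered set, define

$$\ell(p)=\Big(\sum_{n\,:\ p\,\preceq\, t_n}2^{-n}\Big)^{-1}.$$

The sum is positive because $p\preceq p$. If $p\preceq q$, every term of the sum for $q$ occurs in the sum for $p$, so $\ell(p)\le\ell(q)$. If $p\to q$, the inequality is strict, because the term with $t_n=p$ is missing from the sum for $q$. In particular, $\ell$ satisfies (L1) and (L2), and its range is countable.

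For (L3), let $Q_M$ be the pair formed by two given data sets with all distances between them equal to $M$, and let $q_M$ be its type. Fix a type $t$. Clearly $q_M\le t$ fails for large $M$. Up to renaming new points, there are finitely many ways to place a pair of type $t$ in a configuration with $Q_M$, sharing one block or none, and they do not depend on $M$. By Lemma 2(a), each such pair beats $Q_M$ for large $M$, so $q_M\to t$ also fails. Thus each term eventually leaves the sum for $q_M$, and $\ell(q_M)$ tends to infinity.

Finally, view a level of $F$ with at least two clusters as a configuration. The pair $P$ that is merged next is its winner. By representation independence, $\pi P$ wins in every relabelled copy. By (B1), $P$ dominates every other pair $Q$ of the level, so $\ell(P)<\ell(Q)$. Hence $F$ follows $\ell$. ∎

### 5.4 The converse

*Proof of Theorem 2.* A function with the three properties is generated by its winner rule, which is stable by Lemma 1.

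Conversely, a function generated by a stable rule is clearly hierarchical. Fix a level $C$. Every merge leading to $C$ takes place inside a cluster of $C$.

If $X'$ is a union of clusters of $C$, each of these merges lies inside $X'$ or outside it. By (S1) and induction, the run on $X'$ begins with those inside $X'$, in the same order. This gives locality.

If distances between clusters of $C$ are increased, then at each step leading to $C$ the selected pair is unchanged and the other pairs are stretched. By (S2) and induction, the same merges occur. This gives outer consistency. ∎

*Proof of Theorem 1, "only if".* Let $F$ follow the linkage function $\ell$. Fix a linear order on unordered pairs of finite subsets of $\mathbb N$, and call it the *tie order*. In each configuration, select the pair that minimizes $\ell$, breaking ties by this order. This rule satisfies (S1), and (L2) gives (S2). It therefore generates a hierarchical, local and outer-consistent total function $G$, which extends $F$.

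For extended richness, take disjoint data sets $X_1,\dots,X_n$. We may assume that they are not all singletons. Let $r$ be the largest value of $\ell$ on a pair lying inside one $X_i$. Set all distances between different $X_i$ to $M$. By (L2) and (L3), for large $M$ we have $\ell>r$ on each of the finitely many pairs $\{A,B\}$ with $A\subseteq X_i$, $B\subseteq X_j$ and $i\ne j$. So $G$ merges only inside the $X_i$ until it reaches $\{X_1,\dots,X_n\}$. ∎

Locality needed only (S1). Hence a function that follows any map satisfying (L1) has a hierarchical and local total extension, which is the valid direction of the statement in [1].

## 6 Taxonomy of examples

We now show why the statement in [1] has to be amended. First, its three properties do not suffice.

**Proposition 1.** *Let $D$ contain the positive integers. There is a total, hierarchical, local and outer-consistent function whose restriction to data sets with distinct distances is representation independent, yet follows no map from pairs to a linearly ordered set.*

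*Proof.* Give each block $A$ the colour $\lfloor\operatorname{diam}A\rfloor \bmod 4$. The *candidates* of a configuration are the first non-empty family in this list:

1. Pairs of two singletons.
2. Pairs whose colours differ by $2$.
3. Pairs with both colours $i$ or, if there are none, pairs with both colours $i+1$. Here $\{i,i+1\}$ contains all the colours present; such an $i$ exists when family 2 is empty.
4. All pairs.

Select the candidate with the smallest single-linkage distance, breaking ties by the tie order.

Stretching changes neither sizes nor colours, so it preserves the set of candidates, and it decreases no single-linkage distance. If blocks are deleted and some candidate survives, the new candidates are exactly the surviving ones. The rule is therefore stable, and Theorem 2 gives the three properties. When the distances are distinct, the tie order is never consulted, so the output is representation independent.

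Take disjoint two-point sets $A_1,\dots,A_8$, where $A_j$ has diameter $j$, and let all other distances be distinct integers greater than $8$. For $1\le i\le4$ let $P_i=\{A_i,A_{i+4}\}$, and put $P_5=P_1$. On the eight points of $P_i$ and $P_{i+1}$, the run first forms the four two-point sets. Their colours are $i,i,i+1,i+1$ modulo $4$, so it next merges $P_i$ while $P_{i+1}$ is available. Following a map $\ell$ would thus require

$$\ell(P_1)<\ell(P_2)<\ell(P_3)<\ell(P_4)<\ell(P_1).\qquad ∎$$

The map in Proposition 1 may depend on labels. So the counterexample also applies when the "argmin" of [1] is resolved by a fixed tie order.

If instead *any* minimizer may be merged, the other direction of the statement in [1] fails. The constant operator then makes every hierarchical function linkage-based, and there are hierarchical, outer-consistent functions that are not local. For example, list $X$ in increasing order if $|X|$ is even and in decreasing order if $|X|$ is odd. Put the first $|X|-k+1$ points in one cluster and leave the rest as singletons. This function is hierarchical, and it is outer-consistent because it ignores distances. It returns $\{1,2\},\{3\},\{4\}$ on $\{1,2,3,4\}$ with $k=3$, but $\{1\},\{2,3\}$ on $\{1,2,3\}$ with $k=2$.

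Second, countability cannot be dropped. The obstruction is the classical lexicographic one from utility theory [5].

**Proposition 2.** *The "if" direction of Theorem 1 fails when $D$ is the set of all positive reals.*

*Proof.* Select pairs by single-linkage distance, then by complete-linkage distance, and then by the tie order. This rule is stable. The function it generates has extended richness, as one sees by placing the given data sets far apart. Let $F$ be its restriction to the inputs on which the tie order is never consulted. Then $F$ is representation independent.

For $1<s<t$, let $p(s,t)$ be the type of $\{\{a,b\},\{x\}\}$ with $d(a,b)=1$, $d(a,x)=s$ and $d(b,x)=t$. Suppose that $(s,t)$ lexicographically precedes $(s',t')$, where $1<s'<t'$. Add a point $y$ at distances $s'$ and $t'$ from $a$ and $b$, with $d(x,y)$ larger than all other distances. Then $F$ merges $a$ with $b$, and next adds $x$. So if $F$ follows $\ell$, then $\ell(p(s,t))<\ell(p(s',t'))$.

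The open intervals $\big(\ell(p(s,s+1)),\,\ell(p(s,s+2))\big)$ for $s>1$ are therefore non-empty and pairwise disjoint. There are uncountably many of them and each contains a rational, which is impossible. ∎

Lemmas 1–3 do not use countability. For arbitrary real distances, Szpilrajn's theorem [10], that every strict partial order extends to a strict linear order, can therefore be applied to $\to$. Under the remaining hypotheses of the "if" direction, $F$ then always merges the pair of least type, although the types may admit no real-valued scores.

The table summarizes the examples. Its last column refers to the inputs on which the tie order is never consulted.

| Function, completed by the tie order | Hierarchical | Local | Outer-consistent | Extended richness | Linkage-based |
|---|---|---|---|---|---|
| Single, average or complete linkage | ✓ | ✓ | ✓ | ✓ | ✓ |
| Four-colour rule (Proposition 1) | ✓ | ✓ | ✓ | ✗ | ✗ |
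| Lexicographic rule on real distances (Proposition 2) | ✓ | ✓ | ✓ | ✓ | ✗ |
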